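\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Pc}{P^{\mathrm{cont}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\textbf{Minimax Robust Flow Matching with the Welsch Loss}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
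Flow Matching reproduces its training distribution, including any contamination. Recent methods therefore replace its squared loss by a robust one, but the distributions they generate have been understood only for special targets. We show that the Welsch loss admits a general theory. For every target with finite second moment, in every dimension, its population flow is well posed and acts as a rejection sampler on the data, with rejection probability equal to the optimal loss at time zero. This gives dimension-free total variation guarantees under arbitrary contamination. We then solve the minimax problem over regression losses for a fraction $\epsilon<1/2$ of remote outliers. As the separation grows, the smallest achievable worst-case total variation distance to the clean distribution tends to $1-\Phi(\sqrt{2\log((1-\epsilon)/\epsilon)})$, and the Welsch loss attains this value. Diffuse remote contamination is removed entirely in the limit, even if it forms the majority of the data. The Euclidean distance loss has no such guarantee: in dimension $n$, a contamination fraction $\epsilon\gg n^{-1/4}$ collapses its output for a Gaussian target to a single point.
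\end{abstract}

\section{Introduction}
Flow Matching (FM) \citep{lipman2023,albergo2023,liu2023} generates samples by integrating a vector field that has been fitted by least squares. At the population level it returns exactly the distribution of the training data. If a fraction $\epsilon$ of these data is contaminated, then so is a fraction $\epsilon$ of the output.

The classical response to contamination in regression is to change the loss. \citet{heilmann2026} use the Euclidean distance, which turns the vector field into a conditional geometric median. For a bounded clean distribution and a single, sufficiently distant contaminating point, they prove an improvement in Wasserstein distance, provided that the flow exists. They leave open well-posedness, a description of the generated distribution, and guarantees for general contamination. The obstacle is common to robust losses: the optimal field no longer solves the continuity equation of the interpolation, so the usual link between the loss and the samples is lost. Is there a loss that provably preserves the clean distribution and suppresses contamination? How much contamination can any loss suppress?

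We answer both questions with the Welsch loss $1-\exp(-|m-X_1|^2/2h^2)$, where $m$ is the predicted endpoint and $h$ is a bandwidth. The key observation is that for this loss the continuity equation survives as an inequality.

We obtain three results. First, for every target $\mu$ the flow is well posed, and the generated distribution satisfies $G_h(\mu)\le\mu/\alpha$, where $1-\alpha$ is the optimal loss at time zero (Theorem~\ref{thm:reject}). This controls the error under arbitrary contamination in every dimension. Second, for remote contamination the Welsch loss is asymptotically minimax in total variation, with the exact constant, in a class that contains the standard convex and nonconvex losses with arbitrary time schedules (Corollary~\ref{cor:minimax}). For example, it reduces a contamination of $10\%$ to an error of about $1.8\%$, and no loss in the class does better. Third, the Euclidean distance loss can be driven to total collapse by a fraction of contamination that vanishes with the dimension (Theorem~\ref{thm:collapse}).

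\subsection{Related Work}
The closest work is \citet{heilmann2026}. Our minimax constant already occurs in their proofs, as the mass that the Euclidean flow sends to a contaminating point. We also take from them the time variable $t/(1-t)$ and the idea of stopping a trajectory when the posterior odds of contamination become large. Bregman losses leave the population field unchanged \citep{lipman2024}. Other proposals include a scheduled pseudo-Huber loss \citep{khrapov2024}, a coordinatewise absolute loss \citep{song2025}, density weighting \citep{eguchi2026} and residual-based robust training \citep{kurucu2026}. Explicit sample selection \citep{xu2026} is a different approach, which changes the data instead of the loss.

The Welsch loss is classical \citep{holland1977}. Its minimizer is a smoothed posterior mode \citep{chen2012} and a fixed point of the mean shift iteration \citep{comaniciu2002}. \citet{li2026} derive the same function, with a different time schedule, from the Hellinger distance. They report improvements for diffusion models on contaminated images and name a breakdown analysis as an open direction. To our knowledge, none of the works on robust losses bounds the generated distribution for general targets or identifies an optimal loss. Our minimax problem is modeled on the minimax bias problem of \citet{huber1964} for a location parameter.

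Our construction of the flow, by inverting a Lipschitz backward flow, follows the theory of one-sided Lipschitz fields \citep{bouchut2005,lions2023}. For a log-convex function with Gaussian mean one, the sharp bound on the probability of exceeding $e^c$ is $1-\Phi(\sqrt{2c})$, a result of \citet{gozlan2017} that they also attribute to van Handel. This explains the constant at one fixed time. We have to control all times along a nonlinear flow, and do so by counting level crossings in the spirit of \citet{rice1945}.

\section{Technical Background}
Let $P_0=\mathcal N(0,I_n)$, with density $\varphi$, and let $\mu$ be the target. All targets are assumed to have finite second moments. For $(X_0,X_1)\sim P_0\otimes\mu$, put $X_t=(1-t)X_0+tX_1$ and $\mu_t=\Law(X_t)$. A time-dependent loss $\ell=(\ell_t)$ defines the objective
\begin{equation}\label{eq:objective}
 \min_v\int_0^1\E\,\ell_t\bigl(v_t(X_t)-(X_1-X_0)\bigr)\,\dd t .
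\end{equation}
With $|\cdot|$ the Euclidean norm, standard FM uses $\ell_t(w)=|w|^2$, and \citet{heilmann2026} use $\ell_t(w)=|w|$. We write $\Phi$ for the standard normal distribution function, $\overline\Phi=1-\Phi$, and $\TV(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. Inequalities between measures are meant setwise.

\subsection{Welsch regression objective}
Fix $h>0$ and set
\begin{equation}\label{eq:welsch}
 \omega(w)=\exp\Bigl(-\frac{|w|^2}{2h^2}\Bigr),\qquad \ell_t(w)=1-\omega\bigl((1-t)w\bigr).
\end{equation}
In terms of the predicted endpoint $m_t(x)=x+(1-t)v_t(x)$, the integrand in \eqref{eq:objective} is $1-\omega(m_t(X_t)-X_1)$. Positive time-dependent factors do not affect the minimizer. Up to such a factor, \eqref{eq:welsch} tends to the squared loss as $h\to\infty$.

\subsection{Discussion of mathematical details}
The proofs are collected in Appendix~\ref{app:proofs}. We use the everywhere defined posterior $\pi_{t,x}(\dd y)\propto\exp(-|x-ty|^2/2(1-t)^2)\,\mu(\dd y)$. A \emph{population field} for $(\ell,\mu)$ is a field $v_t(x)=(m_t(x)-x)/(1-t)$, where $m$ is Borel and
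\[
 m_t(x)\in\argmin_{m\in\R^n}\int\ell_t\Bigl(\frac{m-y}{1-t}\Bigr)\pi_{t,x}(\dd y)\qquad\text{for all }(t,x)\in[0,1)\times\R^n .
\]
A \emph{solution process} $(Z_t)_{t<1}$ has $Z_0\sim P_0$ and locally absolutely continuous paths with $\dot Z_t=v_t(Z_t)$ for almost every $t$. Any weak limit point of $\Law(Z_t)$ as $t\nearrow1$ is called a \emph{generated distribution}.

It is convenient to use $z=t/(1-t)$ and $Y_z=Z_t/(1-t)$. The posterior at the rescaled position $x$ is proportional to $L(z,x,y)\mu(\dd y)$, where
\[
 L(z,x,y)=\exp\bigl(z\ip{x}{y}-z^2|y|^2/2\bigr).
\]
Writing $m(z,x)=m_t((1-t)x)$, the ODE becomes
\begin{equation}\label{eq:ode}
 \frac{\dd}{\dd z}Y_z=m(z,Y_z),\qquad z\ge0,\qquad Y_0\sim P_0 .
\end{equation}

\section{Rejection Sampling Characterization}
For the Welsch loss, $m(z,x)$ maximizes the posterior mass seen through a Gaussian window. Define
\[
 A(z,x,m)=\int\omega(y-m)L(z,x,y)\,\mu(\dd y),\qquad A^*(z,x)=\sup_mA(z,x,m),
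\]
and
\[
 \alpha=\max_m\int\omega(y-m)\,\mu(\dd y)\in(0,1].
\]
Thus $A^*(0,\cdot)=\alpha$, and $1-\alpha$ is the optimal loss at $t=0$. The following lemma takes the place of Tweedie's formula.

\begin{restatable}{lemma}{LemField}\label{lem:field}
The Welsch loss admits a population field. The function $A^*$ is continuous, and $\log A^*(z,\cdot)$ is convex. Every maximizer $m$ of $A(z,x,\cdot)$ satisfies
\begin{equation}\label{eq:tweedie}
 m=\frac{1}{A^*(z,x)}\int y\,\omega(y-m)L(z,x,y)\,\mu(\dd y),\qquad zm\in\partial_x\log A^*(z,x).
\end{equation}
\end{restatable}

For a fixed window, $A(z,\cdot,m)\varphi$ is the unnormalized standard FM density of the reweighted target $\omega(\cdot-m)\mu$. All these densities solve the same linear equation, and taking their maximum can only create mass. Together with \eqref{eq:tweedie}, this suggests
\[
 \partial_z(A^*\varphi)+\diver(A^*\varphi\,m)\ge0 ,
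\]
so that $A^*\varphi/\alpha$ should dominate the density of the flow. The field may jump when the best window changes, but the conclusion holds without any regularity assumption.

\begin{restatable}{theorem}{ThmReject}\label{thm:reject}
Let $\mu$ be a target on $\R^n$, let $h>0$, and take any population field for the Welsch loss. For almost every starting point, \eqref{eq:ode} has exactly one solution on $[0,\infty)$, which does not depend on the choice of the field. For every $z\ge0$,
\begin{equation}\label{eq:domination}
 \Law(Y_z)(\dd x)\le\alpha^{-1}A^*(z,x)\,P_0(\dd x).
\end{equation}
In particular $\Law(Z_t)\le\mu_t/\alpha$. The limit $Z_1=\lim_{t\nearrow1}Z_t$ exists almost surely, and its law $G_h(\mu)$ satisfies
\[
 G_h(\mu)\le\mu/\alpha .
\]
\end{restatable}

Equivalently, $G_h(\mu)=f\mu/\alpha$ for a function $f:\R^n\to[0,1]$ with $\int f\,\dd\mu=\alpha$. The output is distributed like a data point $y$ that has passed a filter with acceptance probability $f(y)$. Since $\mu$ may be an empirical distribution, this applies to finite training sets as well.

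\subsection{Comparison with standard Flow Matching}
Standard FM generates $\mu$ itself. The price of the Welsch loss on clean data is controlled by the total variance $\sigma_\mu^2=\E|X_1-\E X_1|^2$ alone.

\begin{restatable}{corollary}{CorClean}\label{cor:clean}
For every target, $\TV(G_h(\mu),\mu)\le1-\alpha\le\sigma_\mu^2/2h^2$.
\end{restatable}

\section{Robustness analysis}
We work in the model of \citet{huber1964}, in which the observed distribution is
\[
 \Pc=(1-\epsilon)P+\epsilon Q
\]
for a clean distribution $P$ and a contaminating distribution $Q$. We measure the error by the total variation distance to $P$. This accounts both for outliers that survive and for any distortion of the clean data.

\subsection{Arbitrary contamination}
A window centered at the clean mean gives a lower bound on $\alpha$ that does not involve $Q$.

\begin{restatable}{corollary}{CorArbitrary}\label{cor:arbitrary}
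For all $n,P,Q,h$ and $0\le\epsilon<1$,
\[
 G_h(\Pc)\le e^{\sigma_P^2/2h^2}\Bigl(P+\frac{\epsilon}{1-\epsilon}Q\Bigr),\qquad
 \TV\bigl(G_h(\Pc),P\bigr)\le\frac{e^{\sigma_P^2/2h^2}}{1-\epsilon}-1 .
\]
Conversely, any procedure that maps $\Pc$ to a distribution has error at least $\epsilon$ for some $P,Q$ supported in the closed unit ball.
\end{restatable}

For large $h$ the bound approaches $\epsilon/(1-\epsilon)$. It is optimal to first order in $\epsilon$, and it is informative for all $\epsilon<1/2$. The geometric median has breakdown point $1/2$, so one might expect a similar statement for the Euclidean distance loss. This is false.

\begin{restatable}{theorem}{ThmCollapse}\label{thm:collapse}
There is an absolute constant $C$ with the following property. Let $n\ge2$, let $\nu$ be a rotation-invariant distribution on $\R^n$, and let $\mu=(1-\epsilon)\nu+\epsilon\delta_0$ with $0<\epsilon<1$. For every population field of the loss $\ell_t(w)=|w|$, the only solution starting at $x_0$ is $Z_t=(1-t)x_0$, for all $x_0$ in a set of $P_0$-measure at least
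\[
 1-C\bigl(\epsilon n^{1/4}\bigr)^{-1/64}.
\]
\end{restatable}

Take $\nu=\mathcal N(0,I_n)$, which the Euclidean flow reproduces exactly \citep[Corollary~3.3]{heilmann2026}. If a fraction $\epsilon\gg n^{-1/4}$ of the data is replaced by zero, then the flow outputs zero with probability tending to one. On the same data, the Welsch loss with $h\gg\sqrt n$ has error at most $\epsilon/(1-\epsilon)+o(1)$.

\subsection{The minimax loss for remote contamination}
By Corollary~\ref{cor:arbitrary}, an improvement over the error $\epsilon$ of standard FM requires an assumption on $Q$. We call $(P,Q)$ \emph{$R$-separated} if $P$ is supported in $\{|y|\le1\}$ and $Q$ is supported in $\{|y|\ge R\}$. Both distributions are otherwise arbitrary. For $0<\epsilon<1/2$ let
\[
 \epsilon^*=\overline\Phi\Bigl(\sqrt{2\log\tfrac{1-\epsilon}{\epsilon}}\Bigr),\qquad\text{so that}\qquad
 \epsilon^*\sim\frac{\epsilon}{2\sqrt{\pi\log(1/\epsilon)}}\quad\text{as }\epsilon\to0 .
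\]

We begin with a barrier. Call a real-valued loss \emph{admissible} if, for each $t$, $\ell_t(w)$ is a nondecreasing function of $(|w_1|,\dots,|w_n|)$, and $s\mapsto\ell_t(se_1)$ is nonconstant on $[0,\infty)$ and strictly increasing as long as it is below its supremum. This covers the squared, absolute, Huber, pseudo-Huber, Cauchy, Tukey, clipped and Welsch losses, applied to the norm or coordinatewise, with any time schedule.

\begin{restatable}{theorem}{ThmLower}\label{thm:lower}
Let $0<\epsilon<1/2$, $R>0$ and $\mu=(1-\epsilon)\delta_0+\epsilon\delta_{Re_1}$. For every admissible loss, every generated distribution $\rho$ satisfies $\rho(\{y:y_1\ge R/2\})\ge\epsilon^*$.
\end{restatable}

In particular, no admissible loss keeps the Wasserstein error bounded as $R\to\infty$. Our main robustness result shows that the Welsch loss reaches this barrier for all separated pairs at once. It does better when $Q$ is spread out.

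\begin{restatable}{theorem}{ThmUpper}\label{thm:upper}
Let $0<\epsilon<1$ and $0<\theta\le1$ satisfy $c:=\log\frac{1-\epsilon}{\epsilon\theta}>0$. There is a constant $C$, depending only on $\epsilon$ and $\theta$, such that the following holds for all $n\ge1$ and $h,R\ge2$. If $(P,Q)$ is $R$-separated and $\sup_m\int\omega(y-m)\,Q(\dd y)\le\theta$, then
\[
 \TV\bigl(G_h(\Pc),P\bigr)\le\frac{\overline\Phi(\sqrt{2c})}{\theta}+C\Bigl(\frac1{h^2}+\frac{h\sqrt{\log(nh)}}{R}\Bigr).
\]
\end{restatable}

For $\theta=1$ the concentration condition on $Q$ is automatic and the leading term is $\epsilon^*$. In general the leading term is at most $\frac{\epsilon}{1-\epsilon}(4\pi c)^{-1/2}$, which tends to zero with $\theta$. Thus, for any fixed $\epsilon<1$, the generated distribution converges to $P$ in total variation as the remainder and the concentration of $Q$ tend to zero. The loss uses neither $\epsilon$ nor the location of the clean data.

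Let $\mathcal R_n(\ell;\epsilon,R)$ be the supremum of $\TV(\rho,P)$ over all $R$-separated pairs in $\R^n$ and all distributions $\rho$ generated from $\Pc$ with the loss $\ell$. We set it to $1$ if some pair has no generated distribution.

\begin{restatable}{corollary}{CorMinimax}\label{cor:minimax}
For $0<\epsilon<1/2$, $n\ge1$ and $R\ge2$,
\[
 \epsilon^*\le\inf_{\ell\ \mathrm{admissible}}\mathcal R_n(\ell;\epsilon,R)\le\epsilon^*+C_\epsilon\Bigl(\frac{\log(nR)}{R^2}\Bigr)^{1/3}.
\]
The Welsch loss with $h=(R^2/\log(nR))^{1/6}$ achieves the upper bound. For the squared loss the risk is $\epsilon$. For the Euclidean distance loss it tends to $1$ as $n\to\infty$, uniformly in $R$.
\end{restatable}

Table~\ref{tab:summary} compares the three losses.

\begin{table}[ht]
\centering\small
\caption{Worst-case total variation error over clean distributions in the unit ball, for $0<\epsilon<1/2$, in the limit $n,h\to\infty$ with $R\gg h\sqrt{\log(nh)}$.}
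\label{tab:summary}
\begin{tabular}{lccc}
\toprule
Loss & Clean data & Arbitrary $Q$ & Remote $Q$\\
\midrule
Squared & $0$ & $\epsilon$ & $\epsilon$\\
Euclidean distance & $1$ & $1$ & $1$\\
Welsch & $0$ & $\le\epsilon/(1-\epsilon)$ & $\epsilon^*$\\
\midrule
Best admissible loss & $0$ & $\epsilon$ & $\epsilon^*$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Discussion and Limitations}
The Euclidean row of Table~\ref{tab:summary} is caused by a distortion of the clean distribution, in which a small atom absorbs almost all of the output. It is therefore consistent with the Wasserstein improvement of \citet{heilmann2026}, which concerns errors of order $R$. The Euclidean loss also needs no tuning, whereas our bounds are useful only when $h$ exceeds the scale of the clean data.

Our results concern exact minimizers and the deterministic sampler, and we report no experiments. The Welsch objective is nonconvex, and we do not analyze its optimization by neural networks. The lower bound concerns losses on the regression residual. It does not apply to explicit preprocessing, which can remove separated outliers altogether. Finally, the acceptance function after Theorem~\ref{thm:reject} is not explicit, and we do not know whether the factor $\sqrt{\log n}$ in Theorem~\ref{thm:upper} can be removed.

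\section{Conclusion}
Robustness of the velocity estimate does not by itself make a generative flow robust, as the collapse of the geometric median flow shows. The Welsch loss does give a robust flow. It filters every target, retains nearly all of the clean distribution when its bandwidth is large, and asymptotically suppresses remote contamination as far as any admissible loss can in the worst case. Transferring these guarantees to trained networks is a natural next step. The bound $\Law(Z_t)\le\mu_t/\alpha$ should help, since it controls errors along the population flow by errors under the training distribution.

\appendix
\section{Proofs}\label{app:proofs}
Each statement is repeated before its proof. We use two standard facts.
\begin{itemize}
\item[(F1)] If maps $S_k:\R^n\to\R^n$ with a common Lipschitz constant converge locally uniformly to $S$, then $\det\nabla S_k\to\det\nabla S$ weakly-$*$ in $L^\infty$ \citep[Section~8.2.4]{evans2010}.
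\item[(F2)] If $S:\R^n\to\R^n$ is Lipschitz and $E$ is Borel, then $\int_E\varphi(S)|\det\nabla S|\,\dd x=\int\#(E\cap S^{-1}\{x_0\})\,P_0(\dd x_0)$. This is the area formula \citep[Section~3.3]{evansgariepy}.
\end{itemize}
With $\mathcal D=z\partial_z+\Delta_x-\ip{x}{\nabla_x}$, direct computation gives
\begin{equation}\label{eq:L}
 L(z,x,y)\le e^{|x|^2/2},\qquad L(z,x,y)\varphi(x)=\varphi(x-zy),\qquad \mathcal DL=0 .
\end{equation}

\LemField*
\begin{proof}[Proof of Lemma~\ref{lem:field}]
The function $A$ is positive and continuous. By \eqref{eq:L} it tends to zero as $|m|\to\infty$, locally uniformly in $(z,x)$. Hence $A^*$ is continuous, and the sets of maximizers are nonempty, locally bounded and have a closed graph. The lexicographically smallest maximizer is a Borel selection.

Each $\log A(z,\cdot,m)$ is convex by H\"older's inequality, so their supremum is convex. Since $\nabla_m\omega(y-m)=h^{-2}(y-m)\omega(y-m)$, the condition $\nabla_mA=0$ is the first identity in \eqref{eq:tweedie}. It implies $zm=\nabla_x\log A(z,x,m)$. The convex function $\log A(z,\cdot,m)$ lies below $\log A^*(z,\cdot)$ and touches it at $x$, which gives the second claim.
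\end{proof}

\ThmReject*
\begin{proof}[Proof of Theorem~\ref{thm:reject}]
Fix $T>0$. Call an absolutely continuous path on $[0,T]$ a \emph{generalized solution} if $z\dot Y_z\in\partial_x\log A^*(z,Y_z)$ for almost every $z$. By Lemma~\ref{lem:field}, every solution of \eqref{eq:ode} is a generalized solution. Subdifferentials of convex functions are monotone, so the distance between two generalized solutions is nondecreasing. In particular, at most one of them ends at a given point at time $T$.

\emph{Step 1: smoothing the maximum.} Let $(m_j)$ be dense in $\R^n$, and put
\[
 A_j=A(\cdot,\cdot,m_j),\qquad \bar y_j=\frac1{A_j}\int y\,\omega(y-m_j)L\,\dd\mu,
\]
\[
 F_k=\Bigl(\sum_{j\le k}A_j^k\Bigr)^{1/k},\qquad b_k=\sum_{j\le k}\Bigl(\frac{A_j}{F_k}\Bigr)^k\bar y_j .
\]
Because of the Gaussian window, these functions are smooth up to $z=0$. The function $\log F_k$ is convex in $x$, and $zb_k=\nabla\log F_k$. Dini's theorem and $\max_{j\le k}A_j\le F_k\le k^{1/k}\max_{j\le k}A_j$ show that $F_k\to A^*$ locally uniformly.

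By \eqref{eq:L} we have $\mathcal DA_j=0$. Since $F_k=\Psi(A_1,\dots,A_k)$ with $\Psi$ convex,
\[
 \mathcal DF_k=\sum_{i,j}\partial_{ij}\Psi\,\ip{\nabla A_i}{\nabla A_j}\ge0 .
\]
Consequently, for $z>0$,
\begin{equation}\label{eq:super}
 \partial_z(F_k\varphi)+\diver(F_k\varphi\,b_k)=z^{-1}\varphi\,\mathcal DF_k\ge0 .
\end{equation}

\emph{Step 2: the smooth flows.} H\"older's inequality gives $\sum_j(A_j/F_k)^{k-1}\le k^{1/k}\le2$, and therefore
\[
 |b_k|\le2e^{|x|^2/2}\,\E|X_1|/A_1 .
\]
So the $b_k$ are locally bounded uniformly in $k$. For $z\le T$, Jensen's inequality applied to $A_1$ and \eqref{eq:L} give $-C(1+|x|)\le\log F_k\le1+|x|^2/2$. By convexity, $|b_k|\le C(1+|x|)/z$, with $C$ independent of $k$. The first bound for small $z$, and Gronwall's inequality afterwards, show that trajectories of $b_k$ starting in a bounded set stay bounded on $[0,T]$, uniformly in $k$.

Since $b_k$ is monotone, distances between trajectories do not increase backward in time. Comparing with the trajectory that starts at $0$, we see that the trajectory $Y^k(z;x)$ with $Y^k(T;x)=x$ exists on $[0,T]$. It is $1$-Lipschitz in $x$. For bounded $x$ it is bounded and Lipschitz in $z$, uniformly in $k$. The map $S_k=Y^k(0;\cdot)$ is an orientation-preserving diffeomorphism of $\R^n$. By \eqref{eq:super} and Liouville's formula, $(F_k\varphi)(z,Y^k)\det\nabla_xY^k$ is nondecreasing in $z$. Hence
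\begin{equation}\label{eq:smoothdom}
 F_k(0)\,\varphi(S_k)\det\nabla S_k\le F_k(T,\cdot)\,\varphi ,
\end{equation}
where $F_k(0)$ does not depend on $x$ and tends to $\alpha$.

\emph{Step 3: the limit.} Along a subsequence, $Y^k$ converges locally uniformly to a map $Y(z;x)$, and for each $x$ the time derivatives converge weakly-$*$. For $w\in\R^n$ and $z_1<z_2$, we may pass to the limit in
\[
 \int_{z_1}^{z_2}\bigl[\log F_k(z,w)-\log F_k(z,Y^k)-z\ip{\dot Y^k}{w-Y^k}\bigr]\dd z\ge0 .
\]
Thus $Y(\cdot;x)$ is the generalized solution that ends at $x$. Put $S=Y(0;\cdot)$. This map is onto, because $S_k^{-1}(x_0)$ is bounded and $S$ maps any of its limit points to $x_0$.

The functions $\varphi(S_k)\det\nabla S_k$ are probability densities. By (F1) and \eqref{eq:smoothdom}, their limit $p=\varphi(S)\det\nabla S$ satisfies
\[
 0\le p\le\alpha^{-1}A^*(T,\cdot)\varphi,\qquad\int p\le1 .
\]
By (F2), $\int\#S^{-1}\{x_0\}\,P_0(\dd x_0)\le1$. As $S$ is onto, almost every $x_0$ has exactly one preimage, so it starts exactly one generalized solution on $[0,T]$. By (F2) again, the endpoint of this solution has density $p$ when $x_0\sim P_0$.

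Taking integer $T$ gives a unique global generalized solution for almost every $x_0$, and taking $T=z$ gives \eqref{eq:domination}. For each $z>0$, the variable $Y_z$ has a density. It is therefore almost surely a point of differentiability of $\log A^*(z,\cdot)$, where the only subgradient is $zm(z,Y_z)$ for every choice of the field. By Fubini's theorem, almost every generalized solution solves \eqref{eq:ode}.

\emph{Step 4: the terminal law.} We have $A^*\le\int L\,\dd\mu$, and $\varphi\int L\,\dd\mu$ is the density of $X_0+zX_1$. This gives $\Law(Z_t)\le\mu_t/\alpha$. By \eqref{eq:tweedie}, $A^*|m-w|\le\int|y-w|L\,\dd\mu$ for every $w$. With $w=(1-t)x$ and \eqref{eq:domination} we obtain
\[
 \E|v_t(Z_t)|\le\frac{\E|X_1-X_t|}{\alpha(1-t)}=\frac{\E|X_1-X_0|}{\alpha}.
\]
So the paths of $Z$ have finite length almost surely, and $Z_1$ exists. Letting $t\nearrow1$ in $\Law(Z_t)\le\mu_t/\alpha$, tested against nonnegative bounded continuous functions, completes the proof.
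\end{proof}

\CorClean*
\begin{proof}[Proof of Corollary~\ref{cor:clean}]
For every Borel set $E$, $G_h(\mu)(E)-\mu(E)\le(1-\alpha)G_h(\mu)(E)\le1-\alpha$. Jensen's inequality gives $\alpha\ge\E\,\omega(X_1-\E X_1)\ge e^{-\sigma_\mu^2/2h^2}$.
\end{proof}

\CorArbitrary*
\begin{proof}[Proof of Corollary~\ref{cor:arbitrary}]
Put $s=\sigma_P^2/2h^2$. Centering the window at the mean of $P$ gives $\alpha\ge(1-\epsilon)e^{-s}$, and the first bound follows. It implies $G_h(\Pc)-P\le(e^s-1)P+e^s\frac{\epsilon}{1-\epsilon}Q$. The right-hand side has total mass $e^s/(1-\epsilon)-1$.

For the converse, let $\epsilon>0$, let $\Pc$ be uniform on the segment $\Sigma=[0,1)e_1$, and let $\rho$ be the output of the procedure. By averaging, some cyclic interval $E\subset\Sigma$ of length $\epsilon$ has $\rho(E)\ge\epsilon\rho(\Sigma)$. Take $Q$ uniform on $E$ and $P$ uniform on $\Sigma\setminus E$. The set $E\cup\Sigma^c$ has $P$-measure zero and $\rho$-measure at least $\epsilon$.
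\end{proof}

\ThmCollapse*
\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Let $V(z,x)=\int_{y\ne0}\frac{y}{|y|}L(z,x,y)\,\nu(\dd y)$. By convexity of the norm,
\[
 \int\bigl(|y-m|-|y|\bigr)L(z,x,y)\,\mu(\dd y)\ge\epsilon|m|-(1-\epsilon)|V(z,x)|\,|m| .
\]
So $0$ is the only geometric median of the posterior whenever $|V(z,x)|\le\epsilon$.

Put $k=n-1$. We may assume $\epsilon k^{1/4}\ge3e^4$, since otherwise the claim is trivial for large $C$. Define $\beta=\sqrt{\log(\epsilon k^{1/4}/3)}\in[2,\sqrt k]$ and $\varrho=(k+\beta\sqrt k)^{1/2}$. We show that $|V(z,x)|\le\epsilon$ for all $z\ge0$ and $|x|<\varrho$.

Let $U$ be uniform on the unit sphere and $M(s)=\E e^{sU_1}$. The derivative $M'$ is nonnegative and increasing on $[0,\infty)$. Conditioning on $|y|$ gives
\[
 |V(z,x)|\le\sup_{a\ge0}e^{-a^2/2}M'(a|x|)\le\sup_{s\ge0}e^{-s^2/2\varrho^2}M'(s).
\]
The radial function $x\mapsto\E e^{\ip xU}$ equals its own Laplacian, so $M''+kM'/s=M$. Since $\log M$ is convex, $\kappa=M'/M$ satisfies $0\le\kappa'=1-\kappa^2-k\kappa/s$. In particular $k\kappa/s\le1$, and hence $\kappa^2+(k\kappa/s)^2\le1$. With $q=\sqrt{k^2+s^2}-k$, this yields
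\[
 \kappa(s)\le\frac{s}{\sqrt{k^2+s^2}}\le\sqrt{2q/k},\qquad\log M(s)\le q .
\]
Write $q=p\sqrt k$. Using $s^2=q^2+2kq$ and $k\le\varrho^2\le2k$, we get
\[
 q-\frac{s^2}{2\varrho^2}=\frac{k}{2\varrho^2}\bigl(\beta^2-(p-\beta)^2\bigr)\le\frac{\beta^2}2-\frac{(p-\beta)^2}{4}.
\]
Therefore
\[
 |V(z,x)|\le k^{-1/4}e^{\beta^2/2}\sup_{p\ge0}\sqrt{2p}\,e^{-(p-\beta)^2/4}\le3\sqrt\beta\,e^{\beta^2/2}k^{-1/4}\le3e^{\beta^2}k^{-1/4}=\epsilon .
\]
So $m(z,\cdot)$ vanishes on the open ball of radius $\varrho$ for all $z$, and every solution of \eqref{eq:ode} starting there is constant. This means $Z_t=(1-t)x_0$.

Finally, the chi-square bound $\Prob(|X_0|^2\ge n+w)\le e^{-w^2/8n}$ holds for $0\le w\le n$. With $w=\beta\sqrt k-1\ge\beta\sqrt k/2$ and $n\le2k$, it gives $\Prob(|X_0|\ge\varrho)\le e^{-\beta^2/64}$.
\end{proof}

\ThmLower*
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $(t,x)$, let $\gamma\in(0,1)$ be the posterior mass of $Re_1$, and put $l(s)=\ell_t(se_1/(1-t))$. If $m$ minimizes the posterior risk, so does $m_1e_1$. Thus $m_1$ minimizes
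\[
 J(s)=(1-\gamma)\,l(|s|)+\gamma\,l(|R-s|).
\]
For $s<0$ we have $J(s)>J(0)$, so $m_1\ge0$. Now let $\gamma>1/2$ and $0\le s<R/2$. Then
\[
 J(s)-J(R-s)=(2\gamma-1)\bigl(l(R-s)-l(s)\bigr).
\]
This is positive unless $l(s)=\sup l$, and in that case $J(s)=\sup l>J(R)$. Hence $m_1\ge R/2$ whenever $\gamma>1/2$.

Let $w_z$ be the first coordinate of $Y_z$, which is nondecreasing by the above. With $c=\log\frac{1-\epsilon}{\epsilon}$, the posterior log-odds along the trajectory are
\[
 -c+zR\,(w_z-zR/2).
\]
If $w_0>\sqrt{2c}$, they are positive at $z=\sqrt{2c}/R$. While they are positive, $w_z-zR/2$ is positive and nondecreasing, so the log-odds increase. They therefore stay positive forever. On this event, which has probability $\epsilon^*$, the first coordinate of $Z_t$ exceeds $tR/2$ from that time on. The portmanteau theorem, applied to the closed sets $\{y_1\ge sR/2\}$ with $s\nearrow1$, gives the claim.
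\end{proof}

\ThmUpper*
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In this proof and the three lemmas after it, constants $C$ depend only on $\epsilon$ and $\theta$. Put
\[
 \lambda=\frac{1-\epsilon}{\epsilon},\quad\delta=h^{-2},\quad\Lambda=nh^4,\quad\eta=\frac1{nh^8},\quad r=h\sqrt{2\log(1/\eta)},\quad\zeta=\frac rR .
\]
Note that $r\ge h$ and $\zeta\le4h\sqrt{\log(nh)}/R$. We may assume that $\delta$ and $\zeta$ are smaller than any fixed constant depending on $\epsilon,\theta$, since otherwise the bound is trivial. In particular, $R\ge\max(20,2r+1)$, $5\delta\le c/2$ and $\eta+\eta\Lambda/\lambda\le\delta$.

The truncated window $\tilde\omega=(\omega-\eta)_+$ vanishes outside the open ball of radius $r$, and $\omega\le\tilde\omega+\eta$. Define
\[
 L^P(z,x)=\int L\,\dd P,\qquad N(z,x)=\frac{\int L\,\dd Q}{L^P},
\]
\[
 B(z,x,m)=\int\tilde\omega(y-m)L\,\dd Q,\qquad H(z,x)=\log\frac{\sup_mB(z,x,m)}{L^P}.
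\]
The functions $N$ and $H$ are continuous, because $(z,x)\mapsto L(z,x,\cdot)$ is continuous into $L^1(Q)$. At time zero, $N=1$ and $H\le\log\theta=\log\lambda-c$. Let
\[
 \tau=\inf\bigl\{z\ge0:\ N(z,Y_z)\ge\Lambda\ \text{ or }\ H(z,Y_z)\ge\log\lambda-3\delta\bigr\}.
\]

At any point with $N\le\Lambda$ and $H\le\log\lambda-3\delta$, we have
\[
 \frac{A(z,x,m)}{(1-\epsilon)L^P}\le\sup_{|y|\le1}\omega(y-m)+\frac{\eta\Lambda}{\lambda}+e^{-3\delta}\,\mathbf 1\{|m|>R-r\}.
\]
The first term on the right is at most $e^{-9\delta/2}$ if $|m|\ge4$, and at most $\eta$ if $|m|>R-r$. So for $|m|\ge4$ the right-hand side is at most $e^{-3\delta}+\delta<e^{-\delta/2}$. At $m=0$ the left-hand side is at least $e^{-\delta/2}$. Hence every maximizer has $|m|<4$, and $A^*\le(1-\epsilon)(1+\delta)L^P$.

Since $\alpha\ge(1-\epsilon)e^{-\delta/2}$, Theorem~\ref{thm:reject} now yields the two facts on which the rest of the proof is based:
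\begin{equation}\label{eq:safe}
 |\dot Y_z|\le4\ \text{ for a.e. }z<\tau,\qquad
 \Prob(Y_z\in\dd x,\ z<\tau)\le e^{2\delta}L^P(z,x)\,P_0(\dd x).
\end{equation}
The measure $L^PP_0$ is the law of $X_0+zX_1$ for $X_1\sim P$. Letting $z\to\infty$ gives $\Prob(Z_1\in\cdot\,,\ \tau=\infty)\le e^{2\delta}P$. Therefore
\[
 \TV\bigl(G_h(\Pc),P\bigr)\le e^{2\delta}-1+\Prob(\tau<\infty).
\]
Lemma~\ref{lem:clean} provides a set $\Omega$ with $\Prob(Y_0\notin\Omega)\le2\delta$. On $\{Y_0\in\Omega\}$, Lemmas~\ref{lem:odds} and~\ref{lem:cross} bound the two ways in which $\tau$ can be finite. Together they give
\[
 \Prob(\tau<\infty)\le\theta^{-1}\overline\Phi(\sqrt{2c})+C(\delta+\zeta).\qedhere
\]
\end{proof}

The next three lemmas use the setting and notation of this proof.

\begin{lemma}\label{lem:clean}
There is a compact set $\Omega\subset\{|x|\le h\sqrt n\}$ with $P_0(\Omega^c)\le2\delta$ such that $u=\log L^P$ satisfies, for all $z>0$ and $x\in\R^n$,
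\[
 |\nabla_xu|\le z,\qquad\frac{|u|}{z}+|\partial_zu|\le C\bigl(r+z+\dist(x,\Omega)\bigr).
\]
\end{lemma}
\begin{proof}
Let $\psi_{x_0}(s)=\log\int e^{s\ip{x_0}{y}}P(\dd y)$. Let $\Omega$ be the set of $x_0$ with $|x_0|\le h\sqrt n$ and $|\psi_{x_0}(s)|\le2rs+s^2$ for all $s\ge0$.

The norm condition fails with probability at most $\delta$. By Jensen's inequality, $\psi_{x_0}(s)\ge s\ip{x_0}{\int y\,\dd P}$. This is at least $-rs$ outside an event of probability at most $e^{-r^2/2}$. Since $\E e^{\psi_{X_0}(j)}\le e^{j^2/2}$, we have $\psi_{x_0}(j)\le rj+j^2/2$ for all integers $j\ge1$, outside an event of probability at most $\sum_{j\ge1}e^{-rj}$. As $\psi_{x_0}(s)/s$ is nondecreasing, this implies $\psi_{x_0}(s)/s\le r+(s+1)/2$ for all $s>0$. Because $r\ge h$ is large, $P_0(\Omega^c)\le2\delta$.

Let $\pi=LP/L^P$ be the clean posterior and $\bar y$ its mean. Then
\[
 \nabla_xu=z\bar y,\qquad\partial_zu=\ip{x}{\bar y}-z\int|y|^2\,\dd\pi .
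\]
Let $x_0\in\Omega$ be nearest to $x$, and put $\psi=\psi_{x_0}$ and $E_0=z|x-x_0|+z^2/2$. On the unit ball, $\log L(z,x,y)$ differs from $z\ip{x_0}{y}$ by at most $E_0$. So $|u-\psi(z)|\le E_0$, and Jensen's inequality gives
\[
 \pm z\ip{x_0}{\bar y}\le\log\int e^{\pm z\ip{x_0}{y}}\,\dd\pi\le\psi(z\pm z)-\psi(z)+2E_0 .
\]
The claim follows from the bound on $|\psi|$ and $|\ip{x-x_0}{\bar y}|\le|x-x_0|$.
\end{proof}

\begin{lemma}\label{lem:odds}
We have $\Prob\bigl(Y_0\in\Omega,\ \tau<\infty,\ N(\tau,Y_\tau)\ge\Lambda\bigr)\le C\delta$.
\end{lemma}
\begin{proof}
Put $D=h\sqrt n$. For $|y|\ge R$ let $O_y(z)=L(z,Y_z,y)/L^P(z,Y_z)$. If $Y_0\in\Omega$ and $z\le\tau$, then $|Y_z|\le D+4z$. Since $|y|\ge20$,
\[
 \log O_y(z)\le z(D+4z)(|y|+1)+\frac{z^2}{2}-\frac{z^2|y|^2}{2}\le2zD|y|-\frac{z^2|y|^2}{4}.
\]
Thus $O_y(z)\le1$ for $z\ge z_y:=8D/|y|$. For $z\le z_y$, the derivative
\[
 \frac{\dd}{\dd z}\log L(z,Y_z,y')=\ip{Y_z+z\dot Y_z}{y'}-z|y'|^2
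\]
has absolute value at most $CD|y|$, both for $y'=y$ and for $|y'|\le1$. As $O_y(0)=1$, it follows that
\[
 \sup_{z\le\tau}O_y(z)\le1+CD|y|\int_0^{\min(z_y,\tau)}O_y(z)\,\dd z .
\]
By \eqref{eq:safe} and \eqref{eq:L}, $\E[O_y(z);\,z<\tau]\le e^{2\delta}$. Hence $\E[\sup_{z\le\tau}O_y(z);\,Y_0\in\Omega]\le CD^2$. Since $N(z,Y_z)=\int O_y(z)\,Q(\dd y)$, Markov's inequality bounds the probability by $CD^2/\Lambda=C\delta$.
\end{proof}

\begin{lemma}\label{lem:cross}
We have
\[
 \Prob\bigl(Y_0\in\Omega,\ \tau<\infty,\ H(\tau,Y_\tau)\ge\log\lambda-3\delta\bigr)\le\theta^{-1}\overline\Phi(\sqrt{2c})+C(\delta+\zeta).
\]
\end{lemma}
\begin{proof}
We bound the crossings of $H$ along the flow by weighted crossings along the straight lines $z\mapsto g+zy$ with $(g,y)\sim P_0\otimes Q$. We then show that each line contributes at most once, and we compute its weight.

\emph{Step 1: from trajectories to lines.} Let $(m_j)$ enumerate the rational points with $\int\tilde\omega(y-m_j)\,Q(\dd y)>0$. Put $B_j=B(\cdot,\cdot,m_j)$, $H_j=\log B_j-u$ and $H^k=\max_{j\le k}H_j$. The $H_j$ are smooth, and $H^k$ increases to $H$. It therefore suffices to bound, uniformly in $k$, the probability of
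\[
 \mathcal E_k=\bigl\{Y_0\in\Omega,\ \tau<\infty,\ H^k(\tau,Y_\tau)>\log\lambda-4\delta\bigr\}.
\]
Let $J(z,x)$ be the smallest index attaining $H^k(z,x)$, and let $I=(\log\lambda-5\delta,\log\lambda-4\delta)$. On $\mathcal E_k$, the absolutely continuous function $H^k(z,Y_z)$ crosses $I$ upward, so
\begin{equation}\label{eq:rice}
 \delta\le\int_0^\tau\mathbf 1\{H^k(z,Y_z)\in I\}\Bigl(\frac{\dd}{\dd z}H^k(z,Y_z)\Bigr)_+\dd z .
\end{equation}
For almost every $z$ with $J(z,Y_z)=j$, this derivative equals
\[
 \frac1{B_j}\int\tilde\omega(y-m_j)L(z,Y_z,y)\Bigl[\ip{Y_z-zy}{y}+z\ip{\dot Y_z}{y}-\frac{\dd}{\dd z}u(z,Y_z)\Bigr]Q(\dd y).
\]
Here $\dist(Y_z,\Omega)\le4z$, so $|\frac{\dd}{\dd z}u(z,Y_z)|\le C(r+z)$ by Lemma~\ref{lem:clean}. On the support of $Q$ we have
\begin{equation}\label{eq:scale}
 1\le r\le\zeta|y| .
\end{equation}
The square bracket is therefore at most $W(z,Y_z-zy,y)$, where
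\[
 W(z,g,y)=\ip gy_++C\zeta|y|(1+z|y|).
\]
Take expectations in \eqref{eq:rice} and apply \eqref{eq:safe}. Where $H^k\in I$, we have $L^P/B_J\le e^{5\delta}/\lambda$. Substituting $x=g+zy$ and using \eqref{eq:L}, we obtain
\begin{equation}\label{eq:lines}
 \delta\,\Prob(\mathcal E_k)\le\frac{e^{7\delta}}{\lambda}\iint\Bigl(\int_{\mathcal T(g,y)}W(z,g,y)\,\dd z\Bigr)P_0(\dd g)\,Q(\dd y).
\end{equation}
Here $\mathcal T(g,y)$ is the set of $z>0$ for which $x=g+zy$ satisfies
\[
 \dist(x,\Omega)\le4z,\qquad H^k(z,x)\in I,\qquad|y-m_{J(z,x)}|<r .
\]

\emph{Step 2: each line crosses at most once.} Fix $(g,y)$ with $|y|\ge R$ and $\mathcal T=\mathcal T(g,y)\ne\emptyset$. Write $a=z|y|$ and $\xi=\ip gy/|y|$. Let $K(z)$ be the maximum of $H_j(z,g+zy)$ over the indices $j\le k$ with $|y-m_j|<r$. This function is locally Lipschitz, and $K(z)\in I$ for $z\in\mathcal T$. Expanding $L$ gives
\[
 K(z)=f(z)+a\xi+\frac{a^2}{2}-U(z),\qquad U(z)=u(z,g+zy),
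\]
where $f$ is the maximum, over the same indices, of
\[
 f_j(z)=\log\int\tilde\omega(y'-m_j)\exp\Bigl(z\ip{g}{y'-y}-\frac{z^2}{2}|y'-y|^2\Bigr)Q(\dd y').
\]
In these integrals $|y'-y|\le2r$. After adding $2r^2z^2$, each exponent is convex in $z$, so $f(z)+2r^2z^2$ is convex. The numbers $f_j(0)\le\log\theta$ do not depend on $g$. For the smallest index that maximizes them, $f_j'(0)=\ip{g}{w_y}$ with a vector $w_y$ that does not depend on $g$ and has $|w_y|\le2r$. Put $\chi=|\ip{g}{w_y}|/2r$, so that $\int\chi\,\dd P_0\le1$. Convexity gives, for almost every $z$,
\begin{equation}\label{eq:f}
 f'(z)\ge-2r\chi-4r^2z,\qquad zf'(z)-f(z)\ge-\log\theta-2r^2z^2 .
\end{equation}

Let $z_1\in\mathcal T$. For $z\ge z_1$ we have $\dist(g+zy,\Omega)\le4z_1+(z-z_1)|y|\le a$. Lemma~\ref{lem:clean} and \eqref{eq:scale} then give
\begin{equation}\label{eq:U}
 \frac{|U(z)|}{z}+|U'(z)|\le C(r+a)\le C\zeta|y|(1+a).
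\end{equation}
Write $d=K'(z)/|y|$ and $c'=c-5\delta$. The first inequality in \eqref{eq:f} and \eqref{eq:U} show that, for almost every $z\ge z_1$,
\begin{equation}\label{eq:d1}
 d\ge\xi+a-C\zeta(1+a+\chi).
\end{equation}
We also have the identity
\[
 ad=zK'=K+(zf'-f)+\frac{a^2}{2}-(zU'-U).
\]
Wherever $K>\log\lambda-5\delta$, the second inequality in \eqref{eq:f} and \eqref{eq:U} therefore give
\begin{equation}\label{eq:d2}
 d\ge\frac{c'}{a}+\frac a2-C\zeta(1+a).
\end{equation}
Since $c'/a+a/2\ge\max(\sqrt c,a/2)$ and $\zeta$ is small, this implies
\begin{equation}\label{eq:d3}
 d\ge(1+a)/C>0 .
\end{equation}
As $K(z_1)>\log\lambda-5\delta$, the function $K$ stays above this level and increases on $[z_1,\infty)$. This holds for every $z_1\in\mathcal T$. Hence \eqref{eq:d1}--\eqref{eq:d3} hold almost everywhere on $\mathcal T$, and
\begin{equation}\label{eq:once}
 \int_{\mathcal T}K'(z)\,\dd z\le|I|=\delta .
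\end{equation}

\emph{Step 3: the weight of a crossing.} Let $d_0=\max(\xi+a,\ c'/a+a/2)$. By \eqref{eq:d1}--\eqref{eq:d3}, $d_0\le d\,(1+C\zeta(1+\chi))$. If $\xi\ge0$, then
\[
 d_0^2=(2ad_0-a^2)+(d_0-a)^2\ge2c'+\xi^2 .
\]
Thus, almost everywhere on $\mathcal T$,
\[
 \frac{W(z,g,y)}{K'(z)}=\frac{\xi_++C\zeta(1+a)}{d}\le\frac{\xi_+}{\sqrt{2c'+\xi^2}}+C\zeta(1+\chi).
\]
The right-hand side does not depend on $z$. For fixed $y$ and $g\sim P_0$, the variable $\xi$ is standard normal. The substitution $s=\sqrt{2c'+\xi^2}$ shows that
\[
 \E\frac{\xi_+}{\sqrt{2c'+\xi^2}}=e^{c'}\,\overline\Phi(\sqrt{2c'}).
\]
Combining this with \eqref{eq:lines} and \eqref{eq:once}, and using $e^c/\lambda=1/\theta$, we conclude that
\[
 \Prob(\mathcal E_k)\le\frac{e^{7\delta}}{\lambda}\Bigl(e^{c'}\overline\Phi(\sqrt{2c'})+C\zeta\Bigr)\le\frac{\overline\Phi(\sqrt{2c})}{\theta}+C(\delta+\zeta).\qedhere
\]
\end{proof}

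\CorMinimax*
\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The lower bound follows from Theorem~\ref{thm:lower}. For the upper bound, apply Theorem~\ref{thm:upper} with $\theta=1$. The stated bandwidth satisfies $h\le R$, so $h\sqrt{\log(nh)}/R\le h^{-2}=(\log(nR)/R^2)^{1/3}$. If $h<2$, the bound is trivial. The squared loss generates $\Pc$, which has distance $\epsilon$ from $P$.

For the Euclidean distance loss, let $\nu_s$ be uniform on the sphere of radius $s$. Take $P=(1-n^{-1/8})\nu_1+n^{-1/8}\delta_0$ and $Q=\nu_R$. Then $\Pc$ consists of an atom of mass $(1-\epsilon)n^{-1/8}$ at $0$ and a rotation-invariant remainder. By Theorem~\ref{thm:collapse}, every generated distribution gives mass $1-o(1)$ to $\{0\}$, uniformly in $R$, while $P(\{0\})\to0$. The same example with $\epsilon=0$ gives the clean-data entry of Table~\ref{tab:summary}.
\end{proof}

\end{document}
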